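\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Gaussian rigidity of the adjoint equation for delayed feedback systems driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
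\maketitle

\begin{abstract}
We study the Wick--It\^o adjoint equation of a scalar mean-field control problem with delay, driven by a fractional Brownian motion with Hurst parameter $H\neq 1/2$. The drift is linear in the present state and may be nonlinear in the delayed state, the noise is additive and nondegenerate, the present law enters through two moments, and the control is decided strictly before the horizon. We prove that the equation has a square integrable weak solution near the horizon, for a non-meagre set of smooth terminal payoffs, if and only if the terminal state is an affine functional of the noise and satisfies a variance inequality. If the terminal state is Lipschitz in the noise, solvability for one call or Huber payoff already forces this condition. We apply the result to a consumption problem with nonlinear delayed return and to a sampled linear problem with a nonquadratic penalty. Both give optimal controls that have no adjoint process.
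\end{abstract}

\section{Introduction}

Many models in physiology, population dynamics and finance are linear in the present state and contain a nonlinear feedback from the past. The Mackey--Glass equation is the best known example.

When such a system is driven by a fractional Brownian motion (fBm), its optimal control can be approached through a backward stochastic differential equation (BSDE) in the Wick--It\^o--Skorohod sense. This method is due to Biagini, Hu, \O ksendal and Sulem \cite{BHOS}. Douissi, Hilbert and Agram \cite{DHA} extended it to mean-field delay equations. Their maximum principles allow a nonlinear drift and assume that the adjoint equation has a solution, while both of their examples have linear dynamics. We ask what this assumption implies about the dynamics.

The existence theorems in \cite{Be05,HP,MN,Be14}, and their anticipated versions in \cite{WS,DWS}, concern terminal values that are functions of a Gaussian forward process. On the negative side, Bender and Elliott \cite{BE} observed that truncating a fractional Wiener integral can increase its variance. The work closest to ours is that of Bender and Viitasaari \cite{BV}. They proved that every linear fractional BSDE with deterministic coefficients is unsolvable for \emph{some} square integrable terminal value. Their argument uses the unboundedness of the quasi-conditional expectation on $L^2$. It does not say whether the terminal value $g'(X(T))$ of a given control problem is affected.

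We show that the Gaussian hypothesis is necessary for delayed feedback systems whose control is decided strictly before the horizon. The precise setting is given in Section 2.
\begin{itemize}
\item Suppose that $X(T)$ is Lipschitz in the noise. Let $g$ have a derivative of polynomial growth, and be a polynomial on a half-line but not on the whole line. If the adjoint equation is solvable for this one payoff, on an arbitrarily short final interval, then $X(T)$ is affine in the noise (Theorem \ref{one}).
\item If $X(T)$ is merely square integrable, the same conclusion follows from solvability for a non-meagre set of smooth bounded payoffs (Theorem \ref{many}).
\end{itemize}
Together with a variance inequality, this gives a necessary and sufficient condition for weak solvability near the horizon (Theorem \ref{main}). Two examples show that the half-line cannot be replaced by an interval, and that integrability cannot be dropped.

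The $S$-transform formulation follows \cite{BV}, and the solution formula in the Gaussian case is the known one from \cite{Be05,HP}. Our contribution is the necessity, which we reduce to two uniqueness statements for holomorphic functions of one variable. We do not treat drifts that are nonlinear in the present state, or controls that react to the noise up to the horizon. Our results do not concern the adjoint equations of \cite{HHS,BJ,HHL}, which contain an It\^o integral with respect to the underlying Brownian motion.

\section{Statement of the problem}

Let $B$ be the canonical fBm on $\Omega=C_0([0,T])$, with $H\in(0,1)$ and $H\ne1/2$. Let $(\F_t)$ be its completed natural filtration. Given $\delta>0$ and a continuous deterministic initial segment on $[-\delta,0]$, consider
\begin{equation}\label{state}
dX(t)=\{a(t)X(t)+\beta(t,X(t-\delta),M(t),M(t-\delta),u(t))\}dt+\sigma(t,M(t),M(t-\delta))dB(t),
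\end{equation}
where $M(t)$ is the law of $X(t)$. The performance of the control $u$ is
\[
J(u)=\E\Big[g(X(T))+g_0(M(T))+\int_0^Tf(t,X(t-\delta),M(t),M(t-\delta),u(t))dt\Big].
\]
The coefficients are deterministic. They depend on the present law only through its first two moments, which allows variances and quadratic running payoffs. We fix a pair $(u,X)$ and assume the following.
\begin{itemize}
\item[(A1)] There is $\tau\in(0,T)$, with $\tau\ge T-\delta$, such that $u(t)$ is $\F_{t\wedge\tau}$-measurable for all $t$.
\item[(A2)] $X$ is an adapted solution of \eqref{state} with $\sup_t\E[X(t)^2]<\infty$. The function $a$ is continuous. The function $\sigma(t):=\sigma(t,M(t),M(t-\delta))$ is continuous, has no zero, and is of bounded variation if $H<1/2$.
\end{itemize}
Assumption (A1) holds for deterministic controls, for adapted controls that are piecewise constant on a fixed grid, and for controls subject to a positive information lag.

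Put $A(t,s)=\exp\int_t^sa(r)dr$. For $s\in[\tau,T]$, variation of constants gives
\[
X(s)=Y(s)+\int_\tau^sA(r,s)\sigma(r)dB(r),
\]
where $Y(s)$ is $\F_\tau$-measurable. With $Y=Y(T)$ and $\phi(r)=A(r,T)\sigma(r)$, the terminal state is therefore
\begin{equation}\label{xi}
\xi:=X(T)=Y+N_\tau,\qquad N_t:=\int_t^T\phi(r)dB(r).
\end{equation}
For $t\in[\tau,T]$ we write $\xi_t=\xi-N_t$, which is $\F_t$-measurable, and $V(t)=\Var\xi_t$.

On $(T-\delta,T]$ the time-advanced terms in the adjoint equation of \cite{DHA} vanish. Moreover, the Lions derivative of a function of two moments is affine. On $[\tau,T]$ that equation thus has the form
\begin{equation}\label{adj}
\begin{cases}
dp(t)=-\{a(t)p(t)+k_1(t)X(t)+k_0(t)\}dt+q(t)dB(t),\\
p(T)=g'(\xi)+c_1\xi+c_0,
\end{cases}
\end{equation}
with deterministic $k_0,k_1,c_0,c_1$. We regard these as given, with $k_0,k_1$ integrable. In the mean-field case $k_0$ and $k_1$ may involve moments of $(p,q)$. This is harmless for non-existence, because our criterion does not depend on them.

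A \emph{payoff} is a locally Lipschitz function $g$ whose derivative has polynomial growth. It is \emph{one-sided} if it coincides with a polynomial on some half-line but is not a polynomial. Examples are $(x-K)^+$, $-|x|$, $-(x^-)^2$, the negative Huber loss, and every nonzero element of $C_c^\infty(\R)$. We write $C_b^\infty$ for the Fr\'echet space of smooth functions that are bounded together with each derivative.

\medskip
\noindent\textbf{Problem:} Given $t_1\in[\tau,T)$, find the pairs $(u,X)$ for which \eqref{adj} is solvable on $[t_1,T]$, either for one given one-sided payoff or for all $g\in C_b^\infty$.

\section{Generalities}

We collect here the facts on Gaussian spaces and holomorphic functions used below. For the former we refer to \cite{Bo}. The norm of $L^2(\Omega)$ is $\|\cdot\|$. We denote by $\gamma_v$ the centred Gaussian density of variance $v$, and put $\gamma=\gamma_1$, $G_v=G*\gamma_v$ and $G_0=G$. If $v>0$ and $|G|_v$ is finite everywhere, then $G_v$ is entire and
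\begin{equation}\label{heat}
|G_v(x+iy)|\le e^{y^2/(2v)}|G|_v(x).
\end{equation}

\subsection{Fractional Brownian motion}

Let $\HH_t$ be the closed linear span of $\{B(s):s\le t\}$, let $\HH=\HH_T$, and let $\Pi_t$ be the orthogonal projection onto $\HH_t$. A random variable is \emph{affine} if it belongs to $\R+\HH$. For a step function $e$ on $[0,T]$ one has
\[
\Big\|\int e\,dB\Big\|^2=c_H\int_\R|\hat e(x)|^2|x|^{1-2H}dx
\]
with $c_H>0$; see \cite{PT}. Convergence in this norm implies convergence of tempered distributions. Hence every $W\in\HH$ is determined by a distribution $e_W$, its kernel, which is supported in $[0,t]$ if $W\in\HH_t$. The kernel of $\int_s^t\phi\,dB$ is $\phi1_{[s,t]}$. In particular,
\begin{equation}\label{nondet}
\int_s^t\phi\,dB\notin\HH_s\qquad(\tau\le s<t\le T).
\end{equation}
For $\psi\in C_c^\infty(\R)$, define $Z_\psi\in\HH$ by $\E[Z_\psi W]=\langle e_W,\psi\rangle$ for all $W\in\HH$. Put
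\[
\T_t=\{Z_\psi:\psi\in C_c^\infty((-\infty,t))\},\qquad R_t=\Pi_\tau N_t.
\]
The second part of the next lemma is a form of the classical antilocality of Riesz potentials. It is the only step in the proofs of Theorems \ref{one} and \ref{many} that uses $H\neq1/2$.

\begin{lem}\label{dense}
\emph{(i)} $\Pi_t\T_t$ is dense in $\HH_t$.

\emph{(ii)} For every $t_1\in[\tau,T)$, the variables $R_t$ with $t\in(t_1,T)\cap\mathbb Q$ span a dense subspace of $\HH_\tau$.
\end{lem}

\begin{proof}
(i) If $W\in\HH_t$ is orthogonal to $\T_t$, then $e_W$ is supported in $\{t\}$. So $|\hat e_W|$ is the modulus of a polynomial. As $\int_1^\infty x^{1-2H}dx=\infty$, this polynomial is zero.

(ii) For $W\in\HH_\tau$ and $t>\tau$ we have
\[
\E[WR_t]=\E[WN_t]=H(2H-1)\int_t^T\phi(r)\,\langle e_W,(r-\cdot)^{2H-2}\rangle\,dr.
\]
For step kernels this follows from the covariance of disjoint increments, and it extends by continuity. Suppose that it vanishes for all rational $t\in(t_1,T)$. The bracket then vanishes on $(t_1,T)$, and by analyticity for all $r>\tau$. For large $r$ it equals
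\[
\sum_{n\ge0}(-1)^n\binom{2H-2}{n}r^{2H-2-n}\langle e_W,s^n\rangle.
\]
No binomial coefficient is zero, since $2H-2<0$. All moments of the compactly supported distribution $e_W$ therefore vanish, and $W=0$.
\end{proof}

For $Z\in\HH$ let $\W(Z)=\exp(Z-\frac12\|Z\|^2)$, and define the shift
\[
S_ZF(\omega)=F\big(\omega+\E[ZB(\cdot)]\big).
\]
The shifts commute and preserve null sets. They satisfy $S_ZW=W+\E[ZW]$ for $W\in\HH$, and the Cameron--Martin formula reads $\E[S_ZF]=\E[\W(Z)F]$. If $Z$ runs through a dense subset of a closed subspace of $\HH$, the variables $\W(Z)$ are total in the $L^2$ space generated by that subspace.

We call $F$ \emph{Lipschitz} if, for some $L$ and each $Z\in\HH$, we have $|S_ZF-F|\le L\|Z\|$ a.s. Such a variable has moments of all orders, by Gaussian concentration. A functional that is Lipschitz for the supremum norm on $\Omega$ is Lipschitz in this sense.

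\begin{lem}\label{affine}
Let $F$ be real and $\F_\tau$-measurable, and let $\zeta_1,\zeta_2,\dots$ span a dense subspace of $\HH_\tau$. Suppose that
\[
S_{x\zeta_j}F=F+x\Delta_j\qquad(x\in\R,\ j\ge1),
\]
where each random variable $\Delta_j$ is bounded below by a constant. Then $F$ is affine.
\end{lem}

\begin{proof}
Let $\mathbb L$ be the span of the $\zeta_j$. An $\F_\tau$-measurable variable $F'$ that is fixed by all $S_Z$, $Z\in\mathbb L$, is constant. Indeed, $\E[\W(Z)\arctan F']=\E[\arctan F']$ for these $Z$.

Since shifts commute,
\[
S_{x\zeta_i}\Delta_j=S_{\zeta_j}S_{x\zeta_i}F-S_{x\zeta_i}F=\Delta_j+x(S_{\zeta_j}\Delta_i-\Delta_i).
\]
The left side is bounded below uniformly in $x\in\mathbb Z$, so the coefficient of $x$ is zero. Thus each $\Delta_j$ is invariant, hence constant. It follows that $S_ZF=F+\ell(Z)$ for a linear form $\ell$ on $\mathbb L$.

As $Z\to0$ in $\mathbb L$,
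\[
\E[\arctan(F+\ell(Z))]=\E[\W(Z)\arctan F]\longrightarrow\E[\arctan F].
\]
By strict monotonicity, $\ell(Z)\to0$. So $\ell(Z)=\E[ZW]$ for some $W\in\HH_\tau$. Then $F-W$ is invariant, hence constant.
\end{proof}

\subsection{Weak solutions of the adjoint equation}

The Wick--It\^o--Skorohod integral and its usual extensions satisfy
\[
\E\Big[\W(Z_\psi)\int_t^Tq\,dB\Big]=\int_t^T\E[\W(Z_\psi)q(s)]\psi(s)ds;
\]
see \cite[Section 2]{BV}. The right side is zero when $\psi$ is supported in $(-\infty,t)$. This is the only property of the integral that we use.

\begin{definition}
A \emph{weak solution} of \eqref{adj} on $[t_1,T]$ is a measurable adapted process $p$ with the prescribed terminal value, with $p(t)\in L^2$ for each $t$ and $\int_{t_1}^T\|p(t)\|dt<\infty$, such that
\begin{equation}\label{weak}
\E\Big[\W(Z)\Big(p(t)-p(T)-\int_t^T(ap+k_1X+k_0)(s)ds\Big)\Big]=0
\end{equation}
for all $t\in[t_1,T]$ and $Z\in\T_t$.
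\end{definition}

The first component of any square integrable solution $(p,q)$ is a weak solution, whether or not $q$ is adapted.

Let $\D_t$ be the space of those $F\in L^2$ for which some $\pi\in L^2(\F_t)$ satisfies
\begin{equation}\label{quasi}
\E[\W(Z)F]=\E[\W(Z)\pi]\qquad\text{for all }Z\in\T_t.
\end{equation}
By Lemma \ref{dense}(i), $\pi$ is unique, and we write $\pi=\Eh_tF$. This is the quasi-conditional expectation of Hu and \O ksendal \cite{HO}, described through the $S$-transform as in \cite{BV}. We allow $F$ to be complex.

For $\tau\le t\le s$ put $X^t(s)=Y(s)+\int_\tau^tA(r,s)\sigma(r)dB(r)$. The process
\[
p_0(t)=A(t,T)(c_1\xi_t+c_0)+\int_t^TA(t,s)\{k_1(s)X^t(s)+k_0(s)\}ds
\]
is adapted and bounded in $L^2$.

\begin{prop}\label{reduce}
A process $p$ with the measurability and integrability required above is a weak solution if and only if, for all $t\in[t_1,T]$,
\[
g'(\xi)\in\D_t\qquad\text{and}\qquad p(t)=A(t,T)\Eh_t[g'(\xi)]+p_0(t).
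\]
\end{prop}

\begin{proof}
If $Z\in\T_t$, then $Z\in\T_s$ for all $s\ge t$. So \eqref{weak} is a linear integral equation for $s\mapsto\E[\W(Z)p(s)]$ on $[t,T]$. By variation of constants, the family of identities \eqref{weak} is equivalent to the family
\[
\E[\W(Z)p(t)]=\E\Big[\W(Z)\Big(A(t,T)p(T)+\int_t^TA(t,s)(k_1X+k_0)(s)ds\Big)\Big].
\]
The variable $X(s)-X^t(s)$ lies in $\HH$ and is orthogonal to $Z$. Hence $X(s)$ may be replaced by $X^t(s)$ on the right, and $c_1\xi$ by $c_1\xi_t$. The claim follows from \eqref{quasi}.
\end{proof}

\subsection{Holomorphic functions}

We use four classical theorems.
\begin{itemize}
\item \textbf{Ahlfors--Heins} \cite[Chapter 7]{Boas}. Let $F\not\equiv0$ be bounded and holomorphic on a closed half-plane. Along almost every ray from a given boundary point, $r^{-1}\log|F|$ has a finite limit as the distance $r$ tends to infinity.
\item \textbf{Phragm\'en--Lindel\"of} \cite[\S5.7]{Ti}. Let $F$ be entire with $|F(z)|\le Ce^{C|z|^2}$, and put $\mathcal I(\theta)=\limsup_{r\to\infty}r^{-2}\log|F(re^{i\theta})|$. Then $2\cos(2\theta)\,\mathcal I(0)\le\mathcal I(\theta)+\mathcal I(-\theta)$ for $0<\theta<\pi/4$.
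\item \textbf{Hadamard} \cite[\S8.2]{Ti}. If two nonzero entire functions of finite order have the same zeros with the same multiplicities, their quotient is the exponential of a polynomial.
\item \textbf{Lusin--Privalov} \cite[Chapter III]{Ko}. A function holomorphic in $0<\im z<b$, with nontangential limit zero on a real set of positive measure, vanishes identically.
\end{itemize}

\section{Necessary conditions for solvability}

In this section $\xi$ is any real variable of the form \eqref{xi}, with $Y$ integrable and $\F_\tau$-measurable. We first turn the condition $G(\xi)\in\D_t$ into an inequality for functions of one variable.

Fix $t\in[\tau,T)$. By \eqref{nondet}, $N'=N_t-\Pi_tN_t$ is nonzero. For $Z\in\HH_t$ put
\[
Z^\sharp=Z-\frac{\E[ZN_t]}{\|N'\|^2}N'.
\]
This is the unique element of $\HH_t+\R N_t$ that is orthogonal to $N_t$ and has projection $Z$ on $\HH_t$. If $G(\xi)\in\D_t$ and $\pi=\Eh_tG(\xi)$, then
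\begin{equation}\label{transfer}
\E[\W(Z^\sharp)G(\xi)]=\E[\W(Z)\pi]\qquad(Z\in\HH_t).
\end{equation}
To see this, let $Z=\Pi_t\tilde Z$ with $\tilde Z\in\T_t$. Since $\tilde Z\perp N_t$, its projection on $\HH_t+\R N_t$ is $Z^\sharp$. As $\xi$ is measurable with respect to that space, conditioning in \eqref{quasi} gives \eqref{transfer}. Lemma \ref{dense}(i) extends it to all $Z\in\HH_t$.

Next put
\[
\bar\xi=\E[\xi\mid\F_\tau],\qquad W=\xi-\bar\xi=N_\tau-\Pi_\tau N_\tau,\qquad v=\|W\|^2>0.
\]
These do not depend on $t$. Suppose that $t>\tau$ and $R_t\neq0$, and put
\[
\rho=\|R_t\|,\qquad\zeta=R_t/\rho,\qquad U=W-N_t+R_t=(\mathrm{Id}-\Pi_\tau)\int_\tau^t\phi\,dB.
\]
Then $U\in\HH_t$, $U\perp\HH_\tau$, and $U\neq0$ by \eqref{nondet}. Let $\K$ be the $\sigma$-field generated by the orthogonal complement of $\zeta$ in $\HH_\tau$. We can write $\bar\xi=w(\zeta)$, where $w$ is a $\K$-measurable random function. Almost surely $w\in L^1(\gamma(s)ds)$.

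If $\bar\xi$ is Lipschitz with constant $L$, Fubini's theorem shows that, almost surely, $|w(s+x)-w(s)|\le L|x|$ for almost all $(s,x)$. In that case we take the $L$-Lipschitz version of $w$.

\begin{prop}\label{key}
Let $G$ be a Borel function. Suppose that $G$ is bounded, or that $G$ has polynomial growth and $\xi$ is Lipschitz. If $G(\xi)\in\D_t$, then almost surely
\begin{equation}\label{star}
\Big|\int_\R G_v\big(w(s)+c-\rho z\big)e^{zs}\gamma(s)ds\Big|\le\Lambda\,e^{(\re z)^2+Kc^2}\qquad(z\in\C,\ c\in\R),
\end{equation}
where $K=1/(2\|U\|^2)$ and $\Lambda^2=\E[\,|\Eh_tG(\xi)|^2\mid\K]$.
\end{prop}

\begin{proof}
Let $\eta=U/\|U\|^2$. In \eqref{transfer} take $Z=Z_0+z\zeta+c\eta$, with $z,c$ real and $Z_0\in\HH_\tau$ orthogonal to $\zeta$. Then $Z^\sharp=Z_0+z\zeta+Z_1$ with $Z_1\perp\HH_\tau$, and
\[
\E[Z_1W]=\E[Z^\sharp(U+N_t-R_t)]=c-\rho z.
\]
The pair $(Z_1,W)$ is independent of $\F_\tau$. Integrating it out and cancelling $e^{-z^2/2}$, we obtain
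\[
\E\big[\W(Z_0)e^{z\zeta}G_v(\bar\xi+c-\rho z)\big]=\E\big[\W(Z_0)e^{z\zeta}\W(c\eta)\pi\big].
\]
Both sides are entire in $z$, the left one by \eqref{heat}. So the identity holds for complex $z$. As $Z_0$ is arbitrary,
\[
\int_\R G_v\big(w(s)+c-\rho z\big)e^{zs}\gamma(s)ds=\E\big[e^{z\zeta}\W(c\eta)\pi\mid\K\big].
\]
Now $\zeta$, $\eta$ and $\K$ are independent. The conditional Cauchy--Schwarz inequality gives \eqref{star} on a countable dense set of $(z,c)$, and continuity gives it everywhere.
\end{proof}

The next two lemmas are deterministic. Both use the function
\[
h(s)=w(s)+vs/\rho.
\]

\begin{lem}\label{entire}
Let $w$ be real and $L$-Lipschitz, with $L<v/\rho$. Let $G$ be the derivative of a one-sided payoff. If \eqref{star} holds with finite constants $\Lambda$ and $K$, then $w$ is an affine function.
\end{lem}

\begin{proof}
\textbf{Step 1: two bounds.} Inequality \eqref{star} is preserved when $G(x)$ and $w(s)$ are replaced by $G(-x)$ and $-w(-s)$. So we may assume that $G$ is a polynomial on a left half-line. Some distributional derivative $G^{(m)}$ is then nonzero and supported in a right half-line. Choose $\chi\in C_c^\infty(\R)$ so that
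\[
\nu=G^{(m)}*\chi=G*\chi^{(m)}
\]
is nonzero and supported in $[0,\infty)$. Since $\nu$ has polynomial growth, $|\nu(x)|\le Ce^{bx}$ for all $b\ge1$, with one constant $C$. Its Laplace transform $\tilde\nu(\lambda)=\int\nu(x)e^{-\lambda x}dx$ is holomorphic, bounded and not identically zero on $\re\lambda\ge1$.

For $z=x+iy$ and $c\in\R$ put
\[
F_z(c)=\int_\R\nu_v\big(w(s)+c-i\rho y\big)e^{zs}\gamma(s)ds.
\]
Replace $c$ by $c+\rho x$ in \eqref{star} and convolve in $c$ with $\chi^{(m)}$. This gives
\begin{equation}\label{b1}
|F_z(c)|\le Ce^{C(x^2+c^2)}.
\end{equation}
On the other hand, \eqref{heat}, the bound on $\nu$ and the linear growth of $w$ give
\begin{equation}\label{b2}
|F_z(c)|\le C\exp\Big(\frac{\rho^2y^2}{2v}+bc+C(b^2+x^2)\Big)\qquad(b\ge1).
\end{equation}

\textbf{Step 2: the Laplace transform.} Fix $\kappa\in\R$; constants may now depend on $\kappa$. The function
\[
\Theta_\kappa(\lambda)=\int_\R e^{\lambda h(s)+i\kappa s}\gamma(s)ds
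\]
is entire and satisfies
\begin{equation}\label{b3}
|\Theta_\kappa(\lambda)|\le Ce^{C(\re\lambda)^2}.
\end{equation}
Let $\lambda=l+i\mu$ with $l\ge2$, and take $z=v\lambda/\rho+i\kappa$. Thus $x=vl/\rho$ and $\rho y=v\mu+\rho\kappa$. By Fubini's theorem,
\[
\int_\R F_z(c)e^{-\lambda c}dc=\tilde\nu(\lambda)\Theta_\kappa(\lambda)\exp\Big(\frac{v\lambda^2}{2}-i\rho y\lambda\Big).
\]
The last exponent has real part $vl^2/2+\rho^2(y^2-\kappa^2)/(2v)$.

We estimate the left side by \eqref{b1} on $|c|\le\varepsilon|\mu|$. We use \eqref{b2} with $b=l/2$ on $c>\varepsilon|\mu|$, and with $b=3l/2$ on $c<-\varepsilon|\mu|$. Since $\rho^2y^2/(2v)\ge v\mu^2/4-C$, we get
\begin{equation}\label{b4}
|\tilde\nu(\lambda)\Theta_\kappa(\lambda)|\le Ce^{Cl^2}\Big(e^{-\varepsilon l|\mu|/2}+e^{(C\varepsilon^2-v/4)\mu^2}\Big),
\end{equation}
with $C$ independent of $\varepsilon$. Fix $\varepsilon>0$ with $C\varepsilon^2\le v/8$.

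\textbf{Step 3: Gaussian decay.} Put
\[
\mathcal I(\theta)=\limsup_{r\to\infty}r^{-2}\log\big|\Theta_\kappa\big(1+r(\sin\theta+i\cos\theta)\big)\big|.
\]
By the Ahlfors--Heins theorem, $\log|\tilde\nu|=O(r)$ on this ray for almost every $\theta\in(0,\pi)$. So \eqref{b4} gives $\mathcal I(\theta)\le C\theta^2-\varepsilon\theta/4$ for almost all small $\theta>0$. By \eqref{b3}, $\mathcal I(-\theta)\le C\theta^2$. The Phragm\'en--Lindel\"of inequality now yields $\mathcal I(0)<0$. The same argument applies to the conjugate rays. Hence
\begin{equation}\label{decay}
|\Theta_\kappa(1+i\mu)|\le Ce^{-\mu^2/C}\qquad(\mu\in\R).
\end{equation}

\textbf{Step 4: conclusion.} Because $L<v/\rho$, the map $h$ is an increasing bi-Lipschitz bijection of $\R$. A change of variable gives $\Theta_\kappa(1+i\mu)=\int e^{i\mu x}D_\kappa(x)dx$, where
\[
D_\kappa(x)=e^{i\kappa h^{-1}(x)}\,e^x\gamma(h^{-1}(x))\,(h^{-1})'(x).
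\]
By \eqref{decay} and Fourier inversion, each $D_\kappa$ agrees almost everywhere with a nonzero entire function of order at most two. We give it the same name.

For every $n\ge1$ we have $D_1/D_0=(D_{1/n}/D_0)^n$, first almost everywhere on $\R$ and then as meromorphic functions. The order of a zero or pole of $D_1/D_0$ would be divisible by every $n$, so there is none. Hadamard's theorem gives $e^{ih^{-1}}=e^{iP}$ on $\R$ for a polynomial $P$. By continuity $h^{-1}-P$ is constant. A Lipschitz polynomial is affine, so $h$ and $w$ are affine.
\end{proof}

The second lemma needs no regularity. Its last step is a classical fact about functions with nonnegative imaginary part, and we include the proof.

\begin{lem}\label{inner}
Let $h$ be real and locally integrable, and let $\rho>0$. Suppose that for every integer $j\ge1$ there is $C_j<\infty$ such that
\begin{equation}\label{gap}
\Big|\int_\R e^{inh(s)/j+i\kappa s}\gamma(s)ds\Big|\le C_je^{-n\rho\kappa/j}\qquad(n=1,2,\dots;\ \kappa\ge0).
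\end{equation}
Then $h$ agrees almost everywhere with an affine function of nonnegative slope.
\end{lem}

\begin{proof}
\textbf{Step 1: $e^{ih/j}$ is inner.} Fix $j$, put $b=\rho/j$, and denote the integral in \eqref{gap} by $a_n(\kappa)$. Then $|a_n|\le1$ and $a_n\in L^2(\R)$. The function
\[
Q_n(z)=\frac1{2\pi\gamma(z)}\int_\R a_n(\kappa)e^{-i\kappa z}d\kappa
\]
is holomorphic in $0<\im z<nb$. The part of the integral over $\kappa<0$ belongs to the Hardy space $H^2$ of the upper half-plane $\C_+$. The other part is holomorphic across $\R$. Thus $Q_n$ has nontangential boundary values $e^{inh/j}$ almost everywhere.

By the Lusin--Privalov theorem, $Q_n=Q_1^n$ in $0<\im z<b$. The quotients $Q_{n+1}/Q_n$ therefore continue $Q_1$ to a meromorphic function $I_j$ on $\C_+$, and $I_j^n=Q_n$ for $0<\im z<nb$. In that strip,
\[
|I_j(z)|^n\le\frac1{2\pi|\gamma(z)|}\Big(\frac1{\im z}+\frac{C_j}{nb-\im z}\Big).
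\]
Letting $n\to\infty$ gives $|I_j|\le1$ on $\C_+$. So $I_j$ is holomorphic, with boundary values $e^{ih/j}$.

\textbf{Step 2: taking logarithms.} Boundary uniqueness gives $I_1=I_j^j$ for all $j$, so $I_1$ has no zero. Write $I_1=e^{iF}$, where $F$ is holomorphic and $\im F\ge0$. The bounded function $1/(F+i)$ has nonzero nontangential limits almost everywhere. Hence $F$ has finite ones.

Each $I_j$ is a constant multiple of $e^{iF/j}$, so $e^{i(h-F)/j}$ is almost everywhere constant on $\R$. Outside one null set, any two values of $h-F$ therefore differ by an element of $\bigcap_j2\pi j\mathbb Z=\{0\}$. After adding a real constant to $F$, we may assume that $F=h$ almost everywhere on $\R$.

\textbf{Step 3: use of integrability.} For $N\ge1$ the function
\[
F_N=\frac{iNF}{F+iN}=iN+\frac{N^2}{F+iN}
\]
is bounded on $\C_+$, and $F_N\to F$ pointwise. Thus $\im F_N$ is the Poisson integral of its boundary values
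\[
m_N=\frac{Nh^2}{h^2+N^2},\qquad 0\le m_N\le|h|.
\]
By dominated convergence, $m_N\to0$ in $L^1_{\rm loc}$. The Poisson kernels satisfy $P_z(s)/P_i(s)\to\im z$ as $|s|\to\infty$, and $\int P_im_N\to\im F(i)$. It follows that $\im F(z)=\im z\cdot\im F(i)$. Hence $F$ is affine with slope $\im F(i)\ge0$.
\end{proof}

We can now prove the two necessary conditions.

\begin{thm}[Rigidity for one payoff]\label{one}
Let $\xi$ be of the form \eqref{xi} and Lipschitz, and let $g$ be a one-sided payoff. If $g'(\xi)\in\D_t$ for all $t$ in some interval $(t_1,T)$, with $\tau\le t_1<T$, then $\xi$ is affine.
\end{thm}

\begin{proof}
The variable $\bar\xi=\xi-W$ is Lipschitz, say with constant $L$. Since $\|R_t\|\le\|N_t\|\to0$ as $t\to T$, we may increase $t_1$ so that $L\|R_t\|<v$ on $(t_1,T)$.

Take a rational $t\in(t_1,T)$ with $R_t\neq0$. By Proposition \ref{key} and Lemma \ref{entire}, $w$ is almost surely affine. Thus $\bar\xi=w_0+\Delta\zeta$, where $w_0$ and $\Delta$ are $\K$-measurable and $|\Delta|\le L$. The shift $S_{x\zeta}$ fixes $\K$-measurable variables, so $S_{x\zeta}\bar\xi=\bar\xi+x\Delta$. By Lemma \ref{dense}(ii), the directions $\zeta$ obtained in this way span a dense subspace of $\HH_\tau$. Lemma \ref{affine} shows that $\bar\xi$ is affine, and so is $\xi$.
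\end{proof}

\begin{thm}[Rigidity without regularity]\label{many}
Let $\xi$ be of the form \eqref{xi} with $Y\in L^1(\F_\tau)$, and let $t_1\in[\tau,T)$. Suppose that the set
\[
\{g\in C_b^\infty:\ g'(\xi)\in\D_t\text{ for all }t\in[t_1,T]\}
\]
is not meagre. Then it is all of $C_b^\infty$, and $\xi$ is affine.
\end{thm}

\begin{proof}
Fix $t\in[t_1,T]$. The sets
\[
\{g\in C_b^\infty:\ g'(\xi)\in\D_t,\ \|\Eh_tg'(\xi)\|\le n\},\qquad n\ge1,
\]
are convex and symmetric. They are closed, by weak compactness in $L^2$. Their union is not meagre, so one of them is a neighbourhood of zero. Hence $g'(\xi)\in\D_t$ for all $g\in C_b^\infty$, and for some $C$ and $m$,
\[
\|\Eh_tg'(\xi)\|\le C\max_{0\le i\le m}\sup|g^{(i)}|.
\]

Now let $t\in(t_1,T)$ be rational, with $R_t\neq0$. Apply Proposition \ref{key} to $G(x)=e^{i\mu x}$, $\mu>0$. The corresponding variable $\Lambda_\mu$ satisfies $\|\Lambda_\mu\|\le C\mu^{-1}(1+\mu)^m$. We have $G_v(x)=e^{i\mu x-v\mu^2/2}$. Taking $c=0$ and $z=i(v\mu/\rho+\kappa)$ in \eqref{star}, we find
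\[
\Big|\int_\R e^{i\mu h(s)+i\kappa s}\gamma(s)ds\Big|\le\Lambda_\mu e^{-v\mu^2/2}e^{-\rho\mu\kappa}.
\]
For each $j$, the sum $C_j=\sum_{n\ge1}\Lambda_{n/j}e^{-vn^2/(2j^2)}$ has finite expectation. So \eqref{gap} holds almost surely. By Lemma \ref{inner}, $\bar\xi=w_0+\Delta\zeta$ with $\K$-measurable coefficients and $\Delta\ge-v/\rho$. Lemmas \ref{dense}(ii) and \ref{affine} finish the proof as before.
\end{proof}

\begin{rem}[Sharpness]\label{sharp}
Let $H>1/2$, $\phi=1$ and $\tau\le t<T$. Put $d=T^{2H}-t^{2H}$ and $r=\E[B(\tau)N_t]>0$. For $\mu\ge0$ and $Q\in H^\infty(\C_+)$,
\begin{equation}\label{example}
\Eh_t\big[e^{i\mu B(T)}Q(B(\tau))\big]=e^{-d\mu^2/2}e^{i\mu B(t)}Q(B(\tau)+i\mu r).
\end{equation}
For $Q(x)=e^{i\kappa x}$ with $\kappa\ge0$, this is a Gaussian computation in \eqref{quasi}. The general case follows because these exponentials span a weak-$*$ dense subspace of $H^\infty(\C_+)$.

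(a) Take $\xi=B(T)+2\arctan B(\tau)$, which is Lipschitz and not affine. Use \eqref{example} with $\mu=n$ and $Q(x)=((1+ix)/(1-ix))^n$. Together with conjugation, this gives $|\Eh_te^{in\xi}|\le1$ for all $n\in\mathbb Z$. Summing Fourier series, we get $g'(\xi)\in\D_t$ for every smooth $2\pi$-periodic $g$. So the half-line in Theorem \ref{one} cannot be replaced by an interval.

(b) Take $\xi=B(T)-1/B(\tau)$ and $Q(x)=e^{-i\mu/x}$. Let $\Gamma$ be the sum of a Poisson$(1/r)$ number of independent exponential variables of mean $r$, defined on another space with expectation $\E'$. Then $Q(x+i\mu r)=\E'[e^{-i\mu\Gamma/x}]$. Therefore
\[
\Eh_tG(\xi)=\E'\big[G_d\big(B(t)-\Gamma/B(\tau)\big)\big]
\]
for $G(x)=e^{i\mu x}$, $\mu\in\R$. By uniqueness of Fourier transforms in \eqref{quasi}, the formula holds for every bounded Borel $G$. Here $\mathbb P(|\xi|>x)=O(1/x)$. So Theorem \ref{many} fails if $L^1$ is replaced by weak $L^1$.
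\end{rem}

\section{Sufficient condition for solvability}

For an affine terminal state, solvability is decided by the variances $V(t)$. This completes the answer to the problem of Section 2.

\begin{thm}[Solvability criterion]\label{main}
Let $H\neq1/2$, let $(u,X)$ satisfy \emph{(A1)} and \emph{(A2)}, and let $t_1\in[\tau,T)$. The following are equivalent.
\begin{enumerate}
\item $X(T)$ is affine, and $V(t)\le V(T)$ for all $t\in[t_1,T]$.
\item Equation \eqref{adj} has a weak solution on $[t_1,T]$ for every payoff $g$.
\item It has such a solution for a non-meagre set of $g\in C_b^\infty$.
\end{enumerate}
If $X(T)$ is Lipschitz, they are also equivalent to the following.
\begin{enumerate}
\item[4.] It has such a solution for at least one one-sided payoff $g$.
\end{enumerate}
Under condition 1 the weak solution is unique, and
\[
p(t)=A(t,T)\,(g')_{V(T)-V(t)}(\xi_t)+p_0(t).
\]
\end{thm}

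\begin{proof}
Write $G=g'$ and $m=\E[\xi]$. Assume 1. For $Z\in\T_t$ we have $\E[Z\xi]=\E[Z\xi_t]$. The Cameron--Martin formula gives
\[
\E[\W(Z)G(\xi)]=G_{V(T)}(m+\E[Z\xi])=\E\big[\W(Z)G_{V(T)-V(t)}(\xi_t)\big].
\]
By Jensen's inequality, $\|G_{V(T)-V(t)}(\xi_t)\|\le\|G(\xi)\|$. Proposition \ref{reduce} now yields 2, uniqueness and the formula. Clearly 2 implies 3 and 4.

Conversely, assume 3, or assume 4 with $\xi$ Lipschitz. By Proposition \ref{reduce} and Theorem \ref{many} or \ref{one}, $\xi$ is affine. In both cases there is a one-sided $g$ with $G(\xi)\in\D_t$ for all $t\in[t_1,T]$. Under 3, any nonzero $g\in C_c^\infty(\R)$ will do.

Suppose that $V(t)>V(T)$ for some such $t$. Write $\E[\Eh_tG(\xi)\mid\xi_t]=P(\xi_t-m)$, and take $Z=c(\xi_t-m)/V(t)$ in \eqref{transfer}. Since $\E[Z^\sharp\xi]=c$, we obtain
\[
G_{V(T)}(m+c)=P_{V(t)}(c)\qquad(c\in\R),
\]
with absolutely convergent integrals. Convolution with $\gamma_{V(T)}$ is injective, by uniqueness of Laplace transforms. Hence $G(m+\cdot)=P_{V(t)-V(T)}$ almost everywhere. The right side is entire, which is impossible for a one-sided payoff. This proves 1.
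\end{proof}

\begin{rem}
For $H>1/2$, the variance inequality holds whenever $\xi$ is a constant plus the Wiener integral of a nonnegative continuous function, because $V$ is then nondecreasing. It is not automatic. For $\xi=B(T)-cB(\tau)$ we have $V(T)-V(t)=d-2cr$ in the notation of Remark \ref{sharp}, and this is negative for large $c$. This is the effect found in \cite{BE}.
\end{rem}

\section{Applications}

We modify each of the two examples of \cite{DHA}. In the first, the obstruction comes from the drift. In the second the drift is linear, and the obstruction comes from the optimal control.

\subsection{Consumption from a cash flow with nonlinear delayed return}

Let $T>\delta$, $a\in\R$ and $\sigma\ne0$, and let $\beta:\R\to\R$ be Lipschitz with constant $L_\beta$. Consider
\begin{equation}\label{cash}
dX(t)=\{aX(t)+\beta(X(t-\delta))-u(t)\}dt+\sigma dB(t),
\end{equation}
first with a bounded deterministic consumption rate $u$. Then (A1) and (A2) hold with $\tau=T-\delta$. By Gronwall's lemma, $\xi=X(T)$ is a Lipschitz function of the path of $B$.

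We claim that $\xi$ is affine only if $\beta$ is affine. Suppose that $\xi$ is affine, and fix $\omega$ in the support of $\mathbb P$. By continuity of $\xi$,
\[
S_{Z_\psi}\xi(\omega)-\xi(\omega)=\E[Z_\psi\xi],
\]
which is linear in $\psi$. Let $O=((T-2\delta)^+,T-\delta)$. Take $\eta\in C_c^\infty(O)$ and $\psi=(\eta'-a\eta)/\sigma$. The shift adds $\int_0^\cdot\psi$ to $\omega$. Since $\eta(t-\delta)=0$ for $t\le T-\delta$, it changes $X$ into $X+\eta$ on $[0,T-\delta]$. Variation of constants on $[T-\delta,T]$ then gives
\[
S_{Z_\psi}\xi(\omega)-\xi(\omega)=\int_Oe^{a(T-\delta-s)}\{\beta(X(s)+\eta(s))-\beta(X(s))\}ds.
\]
So this integral is linear in $\eta$. Compare $x\eta$ with $\eta$, let $\eta$ tend boundedly to the indicator of $[s,s+\varepsilon]\subset O$, divide by $\varepsilon$, and let $\varepsilon\to0$. We get
\[
\beta(X(s)+x)-\beta(X(s))=x\{\beta(X(s)+1)-\beta(X(s))\}\qquad(x\in\R),
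\]
which proves the claim.

If $\beta$ is affine with slope $\beta_1\ge0$, then $\xi=\E[\xi]+\sigma\int_0^T\Phi(T-s)dB(s)$. Here $\Phi$ solves
\begin{equation}\label{fund}
\Phi'(t)=a\Phi(t)+\beta_1\Phi(t-\delta),\qquad\Phi(0)=1,\qquad\Phi=0\text{ on }[-\delta,0),
\end{equation}
and is positive on $[0,T]$. Theorem \ref{main} now gives the following result.

\begin{thm}\label{cashthm}
Consider \eqref{cash} with $H\neq1/2$, $T>\delta$, Lipschitz $\beta$ and bounded deterministic $u$. Let $g$ be a one-sided payoff. If $\beta$ is not affine, the adjoint equation has no weak solution on any interval $[t_1,T]$ with $T-\delta\le t_1<T$. If $H>1/2$ and $\beta$ is nondecreasing, a weak solution on $[T-\delta,T]$ exists if and only if $\beta$ is affine.
\end{thm}

The non-existence statement covers the Mackey--Glass feedback $bx/(1+x^{2n})$, as well as $b\sin x$ and $b\tanh x$, however small $b\neq0$ is. It also shows that smoothness of a path-dependent terminal value does not ensure existence; compare the statement given without proof in \cite[Theorem 5.4]{WSf}.

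The failure can occur at a control that is optimal among all adapted controls. Let $g$ be one-sided with bounded derivative. Maximize
\[
J(u)=\E\Big[\int_0^T\log u(t)dt+g(X(T))\Big]
\]
over all adapted $u$ with values in $[\underline u,\overline u]$, where $0<\underline u<\overline u$. Assume that
\[
C_0:=e^{(|a|+L_\beta)T}\sup|g'|<1/\overline u.
\]
Gronwall's lemma and the concavity of the logarithm give
\[
J(\overline u)-J(u)\ge(1/\overline u-C_0)\,\E\int_0^T(\overline u-u(t))dt.
\]
So $u^*\equiv\overline u$ is the unique optimal control. By Theorem \ref{cashthm}, it has no adjoint process when $\beta$ is not affine. One may take $\beta$ and $g$ smooth, increasing and concave, with bounded derivatives. The differentiability assumptions of \cite{DHA} then hold.

\subsection{A sampled linear problem with a nonquadratic penalty}

Let $H>1/2$, $\beta_1\ge0$ and $\sigma>0$. Let $g$ be concave with Lipschitz derivative, and consider
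\begin{equation}\label{lin}
dX(t)=\{\beta_1X(t-\delta)+u(t)\}dt+\sigma dB(t),\qquad J(u)=\E\Big[g(X(T))-\frac12\int_0^Tu(t)^2dt\Big].
\end{equation}
Fix a grid $0=s_0<\dots<s_{n+1}=T$ with $n\ge1$. An admissible control takes a value $u_j\in L^2(\F_{s_j})$ on $[s_j,s_{j+1})$. Then (A1) holds with $\tau=\max(s_n,T-\delta)$. With $\Phi$ given by \eqref{fund} for $a=0$,
\[
X(T)=\xi^0+\sum_{j=0}^nb_ju_j,\qquad b_j=\int_{s_j}^{s_{j+1}}\Phi(T-s)ds>0.
\]
Here $\xi^0$ is the uncontrolled terminal state, a constant plus $\sigma\int_0^T\Phi(T-s)dB(s)$. Put $\alpha_j=b_j^2/(s_{j+1}-s_j)$.

\medskip
\noindent\textbf{Step 1: the optimal terminal state is Lipschitz.} Let $m_j=\E[\xi^0\mid\F_{s_j}]$ and $y_j=m_j+\sum_{i<j}b_iu_i$. Then $y_{n+1}=X(T)$ and
\[
y_{j+1}=y_j+b_ju_j+(m_{j+1}-m_j).
\]
The last increment is Gaussian and independent of $\F_{s_j}$. The value functions are $\Psi_{n+1}=g$ and
\[
\Psi_j(y)=\max_{x\in\R}\Big\{\E[\Psi_{j+1}(x+m_{j+1}-m_j)]-\frac{(x-y)^2}{2\alpha_j}\Big\}.
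\]
By induction they are concave and of at most quadratic growth. The maximizer $x=P_j(y)$ is a proximal map, so it is $1$-Lipschitz. Backward induction shows that the feedback $b_ju_j=P_j(y_j)-y_j$ is optimal. It is the only optimal control, since $J$ is strictly concave. The optimal terminal state $\xi$ is thus a Lipschitz function of the affine variables $m_0,\dots,m_{n+1}$.

\medskip
\noindent\textbf{Step 2: it is affine only if $g'$ is affine.} The first order conditions are $b_ju_j=\alpha_j\E[g'(\xi)\mid\F_{s_j}]$. Hence
\[
\xi-\xi^0=\sum_{j=0}^n\alpha_j\E[g'(\xi)\mid\F_{s_j}].
\]
Suppose that $\xi$ is affine and $g'$ is not. Since $\Var\xi\ge v>0$, the variable $g'(\xi)$ has a nonzero component $F$ in some Wiener chaos of order $k\ge2$. This component is a multiple of the $k$th Hermite polynomial in the standardized variable $\xi$. Multiplying the last identity by $F$ and taking expectations gives
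\[
0=\sum_{j=0}^n\alpha_j\big\|\E[F\mid\F_{s_j}]\big\|^2
=\|F\|^2\sum_{j=0}^n\alpha_j\Big(\frac{\Var\E[\xi\mid\F_{s_j}]}{\Var\xi}\Big)^k.
\]
So $\xi$ is independent of $\F_{s_n}$. All the $u_j$ are then constant, and $\xi^0$ is independent of $\F_{s_n}$ as well. But $\E[\xi^0B(s_n)]>0$, because $\Phi>0$ and $H>1/2$. This is a contradiction.

\medskip
When $g'$ is affine, $g'(\xi)\in\D_t$ and $\Eh_tg'(\xi)=g'(\xi_t)$. Proposition \ref{reduce} and Theorem \ref{one} therefore give our last result.

\begin{thm}
Let $H>1/2$, $\beta_1\ge0$ and $\sigma>0$, and let $g$ be concave with Lipschitz derivative. On every grid with $n\ge1$, the sampled problem \eqref{lin} has a unique optimal control. If $g$ is a polynomial of degree at most two, the adjoint equation along this control has a weak solution on $[\tau,T]$. If $g$ is one-sided, for instance $-\frac12(x^-)^2$ or the negative Huber loss, it has no weak solution on any interval $[t_1,T]$ with $\tau\le t_1<T$.
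\end{thm}

\end{document}
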